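\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\title{R\'enyi Entropy Dimensions and Lipschitz Coding\\ of Strongly Separated Self-Similar Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We ask when a Lipschitz map carries one strongly separated self-similar measure $\mu$ to another one, $\nu$. Suppose that a density bounded away from zero and infinity is allowed, and that the R\'enyi entropy dimensions of the two measures differ at the orders $1$ and $\pm\infty$. We prove that the map exists if and only if $\mu$ has the larger dimension at every order in $[-\infty,\infty]$.

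For exact images these dimensions do not suffice, and we add an $\ell$-adic family for every prime $\ell$. Assume that all weights are rational and that no prime divides the numerators of all but one of the weights of $\mu$. Then the supremum of the H\"older exponents of maps taking $\mu$ exactly to $\nu$ is the infimum of the ratios of their real and $\ell$-adic dimensions. Under the same assumptions this formula gives the optimal rate of error-free fixed-length conversion between memoryless sources. With a sublinear number of auxiliary fair bits it gives that rate for all rational distributions.
\end{abstract}

\section{Introduction.}

The entropy dimension of a measure, which goes back to R\'enyi \cite{Re}, tells how fast the cost of describing a source grows with the required precision. At order one it has a coding interpretation in analog compression \cite{WV}. The dimensions of other orders are basic tools of multifractal analysis \cite{CM}, where they serve mainly to tell measures apart.

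\'Smieja and Tabor \cite{ST} computed these dimensions for mixtures of sources by passing between random (weighted) and deterministic codes. A mixture of measures with finite dimensions has the largest of these dimensions when $0<\alpha<1$, and the smallest when $\alpha>1$. Lipschitz maps do not raise the dimensions of positive order. Hence, if $\nu$ is a mixture component of a Lipschitz image of $\mu$, then $\dim_\alpha\nu\leq\dim_\alpha\mu$ for $0<\alpha<1$. If a Lipschitz image of $\mu$ is a component of $\nu$, the same holds for $\alpha>1$.

Our purpose is to prove converse statements for strongly separated self-similar measures. The orders in $[0,1]$ decide the first relation, the orders in $[1,\infty]$ decide the second, and the orders in $[-\infty,\infty]$ decide whether one map can give both (see Theorem \ref{main1}). In each case strict inequality on the whole interval is sufficient. It is also necessary, provided that the dimensions differ at $1$ and at the ends of the interval. The reason is a rigidity phenomenon: if the map exists, equality at one of the remaining orders forces equality at all orders (see Theorem \ref{rigid}).

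Our main result concerns maps which produce $\nu$ exactly. Here there are further obstructions, the $\ell$-adic R\'enyi dimensions. For rational weights, if no prime divides the numerators of all but one of the weights of $\mu$, the real and $\ell$-adic dimensions together determine the optimal H\"older exponent (see Theorem \ref{main2}). The arithmetic assumption cannot be removed, and we do not decide whether the optimal exponent is attained. As a consequence we find how many rolls of one rational die can be simulated without error from $n$ rolls of another, either under that assumption or with $o(n)$ additional fair bits (see Corollary \ref{dice}).

Let us mention the closest earlier work. Balka and Keleti \cite{BK} showed that a strongly separated self-similar set has a Lipschitz map onto every such set of smaller dimension. At equal dimensions algebraic conditions appear \cite{FM,BK,RX,Ga}. For a single long block of a memoryless source, Yu and Tan \cite{YT} found the rates of \emph{approximate} simulation in R\'enyi divergences, and the same three intervals of orders occur there. Proposition \ref{block} is a version of their result for unequal contraction ratios. Related criteria for majorization are given in \cite{AN,Je}. Exact conversion is discussed by Fritz \cite{Fr}, who bounds its rate by R\'enyi entropies. Divisibility obstructions are familiar from the simulation of dice in bounded time \cite{Fe} and from homeomorphisms of Bernoulli measures \cite{DMY}. To our knowledge the $\ell$-adic dimensions, the formula for the exact rate and the Lipschitz criteria are new.

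\section{Definitions and their meaning.}

Logarithms are natural unless a base is shown. We write $\#U$ for the cardinality of $U$ and $f\mu$ for the image of $\mu$ under $f$. Constants in $O(\cdot)$ and $\asymp$ never depend on the scale parameter $t$.

\subsection{Self-similar sources and their dimensions.}

\begin{definition}
A \emph{self-similar source} is given by a finite alphabet $I$ with at least two letters, weights $p_i>0$ with sum one, and ratios $r_i\in(0,1)$. For a word $u$ we denote by $p_u$ and $r_u$ the products over its letters, and by $[u]$ its cylinder in $X=I^\N$. The distance between distinct points of $X$ is $r_u$, where $u$ is their longest common prefix. The measure $\mu$ is defined by $\mu[u]=p_u$.
\end{definition}

Every self-similar measure in $\R^d$ with the strong separation condition is a bi-Lipschitz copy of such a source. Throughout, $(Y,\nu)$ is a second source, with alphabet $J$, weights $q_j$ and ratios $s_j$. All notation introduced for $X$ is used for $Y$ as well.

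For $t\geq0$ let $\X_t$ consist of the words $u$ with $r_u\leq e^{-t}$ which have no shorter prefix with this property. Their cylinders are the closed balls of radius $e^{-t}$, and they partition $X$. We identify a set of words with the union of its cylinders.

Given positive numbers $w_i$, let $\tau_X(w)$ be the root $\tau$ of $\sum_i w_ir_i^\tau=1$. The numbers $w_ir_i^\tau$ define a Bernoulli measure, and $r_u\asymp e^{-t}$ on $\X_t$. Therefore
\begin{equation}\label{sum}
\sum_{u\in\X_t}w_u\asymp e^{t\,\tau_X(w)}.
\end{equation}
For $\xi\in[0,\infty)^I$ we put $|\xi|=\sum_i\xi_i$ and
$$
h(\xi)=\sum_i\xi_i\log\frac{|\xi|}{\xi_i},\qquad g(\xi)=\sum_i\xi_i\log\frac1{p_i}.
$$
The function $h$ is concave and homogeneous, hence superadditive. Let $\Delta_X$ be the simplex of those $\xi$ for which $\sum_i\xi_i\log(1/r_i)=1$. Nonnegativity of relative entropy gives
\begin{equation}\label{var}
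\tau_X(w)=\max_{\xi\in\Delta_X}\Big(h(\xi)+\sum_i\xi_i\log w_i\Big),
\end{equation}
and the only maximiser is proportional to $(w_ir_i^\tau)_i$.

\begin{definition}
Let $\tau_\mu(\alpha)=\tau_X((p_i^\alpha)_i)$. The \emph{R\'enyi entropy dimension of order} $\alpha\in\R\setminus\{1\}$ is
$$
\dim_\alpha\mu=\frac{\tau_\mu(\alpha)}{1-\alpha}.
$$
At the orders $1$ and $\pm\infty$ it is defined by continuity.
\end{definition}

By (\ref{sum}) this agrees with the definition in \cite{ST} for positive $\alpha\neq1$. The function $\tau_\mu$ is real-analytic by the implicit function theorem. The dimension is positive and continuous on $[-\infty,\infty]$, and
$$
\dim_1\mu=\frac{\sum_i p_i\log p_i}{\sum_i p_i\log r_i},\qquad
\dim_\infty\mu=\min_{\Delta_X}g,\qquad \dim_{-\infty}\mu=\max_{\Delta_X}g.
$$

\subsection{The coding problem.}

A Lipschitz map $f:X\to Y$ is a code with bounded delay: the input up to precision $\delta$ determines the output up to precision $O(\delta)$.

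\begin{definition}
For constants $0<a\leq1\leq b<\infty$ we distinguish three \emph{kinds} of maps, each with its own interval $A$ of orders:
$$
\begin{array}{lll}
\text{kind I:} & a\nu\leq f\mu, & A=[0,1],\\
\text{kind II:} & f\mu\leq b\nu, & A=[1,\infty],\\
\text{kind III:} & a\nu\leq f\mu\leq b\nu,\quad & A=[-\infty,\infty].
\end{array}
$$
The map is \emph{exact} if $f\mu=\nu$.
\end{definition}

Thus kind I means that $\nu$ is a mixture component of $f\mu$, and kind II means that $f\mu$ is a mixture component of $\nu$.

\begin{problem}
For which pairs of sources is there a Lipschitz map of a given kind? For which pairs is there an exact one?
\end{problem}

We call $f$ \emph{$\gamma$-H\"older} if $d(fx,fx')=O(d(x,x')^\gamma)$, where any $\gamma>0$ is allowed. This is the Lipschitz property for the source with ratios $r_i^\gamma$. That change of ratios divides every $\tau_X(w)$ by $\gamma$.

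\subsection{Classes of words.}

We use the method of types \cite{CK}. A \emph{class} $U\subset\X_t$ is a nonempty set consisting of all words of $\X_t$ with a given vector $k_U$ of letter counts. Its words have a common weight $p_U$, so $\mu(U)=p_U\,\#U$. Classes in $\Y_t$ are denoted by $V$. Vectors are compared in the maximum norm.

\begin{observation}\label{types}
There is $C\geq1$ such that for large $t$:
\begin{enumerate}
\item each of $\X_t$, $\Y_t$ has at most $P:=t^C$ classes,
\item every $k_U$ is within $C$ of $t\Delta_X$, and every point of $t\Delta_X$ is within $C$ of some $k_U$,
\item if $k_U$ is within $C$ of $t\xi$, where $\xi\in\Delta_X$, then
$$
\log\#U=t\,h(\xi)+O(\log t),\qquad \log p_U=-t\,g(\xi)+O(1).
$$
\end{enumerate}
\end{observation}

Indeed, words of $\X_t$ have length $O(t)$ and $\log(1/r_u)=t+O(1)$. A word with letter counts $\lfloor t\xi_i\rfloor$ extends to a word of $\X_t$ by $O(1)$ letters. Permuting all letters but the last preserves $\X_t$, so the last item follows from Stirling's formula.

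We will also need the minimax theorem in the following form. If $G_1,\ldots,G_k$ are continuous concave functions on a simplex $\Delta$ and $z_1,\ldots,z_k\in\R$, then
\begin{equation}\label{minimax}
\max_{\xi\in\Delta}\min_i\big(G_i(\xi)-z_i\big)=\min_\lambda\max_{\xi\in\Delta}\sum_i\lambda_i\big(G_i(\xi)-z_i\big),
\end{equation}
where $\lambda$ runs over probability vectors.

\section{Necessary conditions and rigidity.}

In this section $f:X\to Y$ has Lipschitz constant $e^L\geq1$. For $v\in\Y_t$ the set $f^{-1}[v]$ is then a union of cylinders $[u]$ with $u\in\X_{t+L}$. Letting $u$ run over these words, we put
$$
S_\alpha(t,v)=\sum_u\Big(\frac{p_u}{q_v}\Big)^\alpha,\qquad M(t,v)=\max_u\frac{p_u}{q_v}.
$$
Both are zero if the preimage is empty. Note that $S_1(t,v)=f\mu[v]/\nu[v]$.

\begin{prop}\label{nec}
If there is a Lipschitz map of a given kind, then $\dim_\alpha\mu\geq\dim_\alpha\nu$ for all $\alpha$ in the corresponding interval $A$.
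\end{prop}

\begin{proof}
For kind I and $0\leq\alpha<1$ we have $S_\alpha\geq S_1^\alpha\geq a^\alpha$. For kind II and $\alpha>1$ we have $S_\alpha\leq S_1^\alpha\leq b^\alpha$. For kind III and $\alpha<0$ the sum is nonempty and $p_u/q_v\leq b$, so $S_\alpha\geq b^\alpha$. We insert these bounds into
$$
\sum_{v\in\Y_t}q_v^\alpha S_\alpha(t,v)=\sum_{u\in\X_{t+L}}p_u^\alpha
$$
and use (\ref{sum}). The orders $1$ and $\pm\infty$ follow by continuity.
\end{proof}

We now study the case of equality. The idea of zooming in on a cylinder where a Lipschitz map behaves regularly is known from the classification of Cantor sets \cite{CP,FM}.

\begin{theo}\label{rigid}
Suppose that there is a Lipschitz map of a given kind, and that $\dim_\alpha\mu=\dim_\alpha\nu$ for some $\alpha\in A$ which is neither $1$ nor an end of $A$. Then $\mu$ and $\nu$ have the same dimensions of all orders.
\end{theo}

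\begin{proof}
For $\sigma\in\R$ let $\mu_\sigma$ be the Bernoulli measure with weights $p_i^\sigma r_i^{\tau_\mu(\sigma)}$, and define $\nu_\sigma$ similarly. For $v\in\Y_t$ we have
\begin{equation}\label{ratio}
D_\sigma(t,v):=\frac{f\mu_\sigma[v]}{\nu_\sigma[v]}\asymp e^{-t(\tau_\mu(\sigma)-\tau_\nu(\sigma))}S_\sigma(t,v).
\end{equation}
We take $t\in\N$ and regard these quantities as functions of $y\in[v]$. Then $D_\alpha$ is a nonnegative $\nu_\alpha$-martingale with mean one. By assumption $D_\alpha\asymp S_\alpha$.

We claim that there are $K<\infty$ and a Borel set $B\subset Y$ with $\nu_\alpha(B)>0$ on which
\begin{equation}\label{good}
S_1\leq K\quad\text{and}\quad M\geq1/K\qquad\text{for all }t\in\N.
\end{equation}
It is enough to find, on a set of positive measure, bounds which depend on $y$ but not on $t$.

Let $\alpha<1$. The martingale converges, so $\sup_tS_\alpha<\infty$ almost everywhere. The inequality $a\leq S_1\leq M^{1-\alpha}S_\alpha$ bounds $M$ from below. If $\alpha>0$, then $S_1\leq S_\alpha^{1/\alpha}$. If $\alpha\leq0$, the map is of kind III and $S_1\leq b$.

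Let $\alpha>1$. Then $S_1\leq b$ and $S_\alpha\leq b^\alpha$. The martingale is bounded, so its limit is positive on a set of positive measure. Once it vanishes it stays zero, hence $\inf_tS_\alpha>0$ on that set. Now $S_\alpha\leq bM^{\alpha-1}$ bounds $M$ from below. This proves (\ref{good}).

Fix $\sigma>1$. By (\ref{good}) we have $K^{-\sigma}\leq S_\sigma(t,v)\leq K^\sigma$ whenever $[v]$ meets $B$. Fix also $n\in\N$. If $v'\in\Y_{t+n}$ extends $v\in\Y_t$, then $\nu_\alpha[v']/\nu_\alpha[v]$ has a positive lower bound independent of $t$, $v$ and $v'$. By martingale convergence there are cylinders in which $B$ has relative $\nu_\alpha$-measure arbitrarily close to one. We can therefore choose $t$ and $v$ so that every such $[v']$ meets $B$.

The number $D_\sigma(t,v)$ is a weighted average of the numbers $D_\sigma(t+n,v')$. Hence (\ref{ratio}) gives
$$
e^{n(\tau_\mu(\sigma)-\tau_\nu(\sigma))}\asymp1,
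$$
with constants independent of $n$. Thus $\tau_\mu=\tau_\nu$ on $(1,\infty)$, and by analyticity on $\R$.
\end{proof}

\section{From weighted codes to Lipschitz maps.}\label{constr}

We build the map in three steps. At a single scale we first divide the mass of every input word among several output words. This is a weighted code in the spirit of \cite{ST}. We then replace it by a deterministic code, and finally we join codes of growing lengths.

Assume that $\dim_1\nu<\dim_1\mu$ and fix a number $d$ strictly between them. For $c>0$ we put $\e=e^{-ct}$. A class $U\subset\X_t$ is \emph{heavy} if $p_U>\e e^{-dt}$. A class $V\subset\Y_t$ is \emph{light} if $q_V<e^{-dt}$. The pair $(U,V)$ is \emph{admissible} if $p_U\leq\e q_V$. The same names apply to the words of these classes. A pair in which $U$ is not heavy and $V$ is not light is always admissible.

We begin with the exceptional classes.

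\begin{prop}\label{partner}
For every sufficiently small $c>0$ and all large $t$, the heavy classes have total $\mu$-measure at most $\e$ and the light classes have total $\nu$-measure at most $\e$. Moreover, if $\dim_\alpha\mu>\dim_\alpha\nu$
\begin{enumerate}
\item[(a)] on $[0,1]$, then every light $V$ has a partner $U$ with $\#V\leq\e\,\#U$ and $\nu(V)\leq\e\mu(U)$;
\item[(b)] on $[-\infty,1]$, then every light $V$ has an admissible partner $U$ with $\nu(V)\leq\e\mu(U)$;
\item[(c)] on $[1,\infty]$, then every heavy $U$ has an admissible partner $V$ with $\mu(U)\leq\e\nu(V)$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\dim_1\nu<d^-<d<d^+<\dim_1\mu$ and $c<d^+-d$. In Observation \ref{types}, heavy and light classes correspond to points of the compact sets
$$
Z_X=\{\xi\in\Delta_X:g(\xi)\leq d^+\},\qquad Z_Y=\{\eta\in\Delta_Y:g(\eta)\geq d^-\}.
$$
By (\ref{var}) we have $h-g\leq0$, with equality only at a point where $g$ equals the dimension of order one. So $h-g<0$ on $Z_X$ and on $Z_Y$, and the first statement follows.

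In cases (a) and (b), for $\eta\in Z_Y$ and every finite $\alpha$ in the given interval,
\begin{equation}\label{strict}
\max_{\Delta_X}(h-\alpha g)=\tau_\mu(\alpha)>(h-\alpha g)(\eta).
\end{equation}
Indeed, for $\alpha<1$ the right side is at most $\tau_\nu(\alpha)<\tau_\mu(\alpha)$, and for $\alpha=1$ it is negative.

For (a) we apply (\ref{minimax}) to the functions $h$ and $h-g$. Their convex combinations are $h-\alpha g$ with $\alpha\in[0,1]$. For (b) we apply it to $g$ and $h-g$. Their convex combinations are positive multiples of $h-\alpha g$ with $\alpha\leq1$, together with $g$ itself, for which $\max_{\Delta_X}g>\dim_{-\infty}\nu\geq g(\eta)$. In both cases we obtain $\xi\in\Delta_X$ at which the two functions exceed their values at $\eta$. By compactness of $Z_Y$ the margin is bounded away from zero. Take $c$ below this margin. By Observation \ref{types}, a class $U$ with $k_U$ near $t\xi$ is the required partner.

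For (c) we exchange the sources and use the functions $-g$ and $h-g$ on $\Delta_Y$. The analogue of (\ref{strict}) holds for $\xi\in Z_X$ and $\alpha\geq1$, because $\tau_\nu(\alpha)>\tau_\mu(\alpha)$ for $\alpha>1$. The function $-g$ itself is covered by $\dim_\infty\nu<\dim_\infty\mu$.
\end{proof}

The next statement gives a weighted code without any error. We allow perturbed masses, because they will be needed in Section \ref{exact}.

\begin{prop}\label{transport}
Let $\dim_\alpha\mu>\dim_\alpha\nu$ on $[-\infty,\infty]$, let $c$ be small and $t$ large. Suppose that supplies $x_U\in[0,\mu(U)]$ and demands $y_V\in[\nu(V)/2,\nu(V)]$ have the same total, and that $x_U\geq\mu(U)/2$ whenever $\#U\geq1/\e$. Then there is a nonnegative matrix $\pi(U,V)$, supported on admissible pairs, with row sums $x_U$ and column sums $y_V$.
\end{prop}

\begin{proof}
Send the supply of every heavy class to its partner from Proposition \ref{partner}(c). A class $V$ receives at most $P\e\nu(V)\leq y_V$.

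Next meet the remaining demand of every light class $V$ from its partner $U$ given by (b). By admissibility this $U$ is not heavy, and $\#U=\mu(U)/p_U\geq\e^{-2}$. In all it is asked for at most $P\e\mu(U)\leq x_U$.

The supply that is left lies in classes which are not heavy, and the demand that is left lies in classes which are not light. We match them arbitrarily.
\end{proof}

\begin{prop}\label{block}
Fix one of the three kinds and let $\dim_\alpha\mu>\dim_\alpha\nu$ on $A$. For small $c$ and large $t$ there is a map $\varphi:\X_t\to\Y_t$ such that, for every $v$, the ratio $\mu(\varphi^{-1}v)/q_v$ is at least $1-\e^{1/4}$ (kind I), at most $1+\e^{1/4}$ (kind II), or both (kind III).
\end{prop}

\begin{proof}
We first explain the rounding. Let $W\subset\X_t$. Let $\pi(u,v)\geq0$, $u\in W$, be supported on admissible pairs, with row sums $p_u$ and column sums $\pi(v)\leq2q_v$. Choose the values $\varphi(u)$ independently, with probabilities $\pi(u,v)/p_u$. Then $\mu(\varphi^{-1}v)/q_v$ is a sum of independent variables with values in $[0,\e]$, and its mean is $\pi(v)/q_v\leq2$. By Bernstein's inequality it differs from its mean by more than $\e^{1/3}$ with probability at most $2\exp(-\e^{-1/3}/5)$. Since $\#\Y_t=e^{O(t)}$, some $\varphi:W\to\Y_t$ satisfies
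$$
|\mu(\varphi^{-1}v)-\pi(v)|\leq\e^{1/3}q_v\quad\text{for all }v.
$$
It remains to choose $\pi$.

For kind III take Proposition \ref{transport} with $x_U=\mu(U)$, $y_V=\nu(V)$, and spread each entry uniformly over $U\times V$. Then $\pi(v)=q_v$.

For kind II spread every heavy word uniformly over its partner class. Spread every other word over the words $v$ which are not light, in proportion to $q_v$. Then $\pi(v)\leq(P\e+(1-\e)^{-1})q_v$.

For kind I give to every word of a light class $V$ its own $\lceil q_V/p_U\rceil$ words from the partner $U$ of Proposition \ref{partner}(a). The class $V$ needs at most $\nu(V)/p_U+\#V\leq2\e\,\#U$ words, so at most a fraction $2P\e$ of any class is used. Let $W$ consist of the unused words which are not heavy. Then $\mu(W)\geq1-3P\e$. Spread $W$ proportionally over the words which are not light, and round. Define $\varphi$ arbitrarily on the remaining words.
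\end{proof}

Repeating one block code would accumulate its error. Growing blocks avoid this, and the delay stays bounded if the output runs slightly ahead of the input.

\begin{prop}\label{join}
Let $\theta>1$, and let $\varphi_t:\X_t\to\Y_{\theta t}$ be given for all integers $t\geq t_0\geq1$. Then there is a Lipschitz map $f:X\to Y$ such that, for all $n\geq t_0$ and $v_t\in\Y_{\theta t}$,
$$
f\mu[v_{t_0}\cdots v_n]=\prod_{t=t_0}^n\mu(\varphi_t^{-1}v_t).
$$
\end{prop}

\begin{proof}
Every $x\in X$ has a unique decomposition $u_{t_0}u_{t_0+1}\cdots$ with $u_t\in\X_t$. Put $f(x)=\varphi_{t_0}(u_{t_0})\varphi_{t_0+1}(u_{t_0+1})\cdots$. The blocks are independent under $\mu$, which gives the formula.

Suppose that $x$ and $x'$ first differ in the block with index $n$, and let $T=\sum_{t_0\leq t<n}t$. Then
$$
d(x,x')\geq(\min_i r_i)^ne^{-T-n},\qquad d(fx,fx')\leq e^{-\theta T}.
$$
Since $T$ grows quadratically in $n$, the quotient $d(fx,fx')/d(x,x')$ is bounded.
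\end{proof}

We can now answer the first question of the coding problem.

\begin{theo}\label{main1}
Let $\mu$, $\nu$ be self-similar sources, and fix one of the three kinds with its interval $A$. Consider the statements:
\begin{enumerate}
\item[(i)] $\dim_\alpha\mu>\dim_\alpha\nu$ for all $\alpha\in A$;
\item[(ii)] there are Lipschitz maps of this kind with constants $a$, $b$ arbitrarily close to one;
\item[(iii)] there is a Lipschitz map of this kind.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). If the dimensions of $\mu$ and $\nu$ differ at $\alpha=1$ and at both ends of $A$, the three statements are equivalent.
\end{theo}

\begin{proof}
Assume (i). By compactness there is $\theta>1$ with $\dim_\alpha\mu>\theta\dim_\alpha\nu$ on $A$. Replacing $s_j$ by $s_j^{1/\theta}$ multiplies the dimensions of $\nu$ by $\theta$ and turns $\Y_t$ into $\Y_{\theta t}$. Proposition \ref{block} therefore gives maps $\varphi_t:\X_t\to\Y_{\theta t}$ for all large $t$.

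We join them by Proposition \ref{join}. On the cylinders appearing there, and hence on all Borel sets, the required inequalities hold with
$$
a=\prod_{t\geq t_0}(1-e^{-ct/4}),\qquad b=\prod_{t\geq t_0}(1+e^{-ct/4}).
$$
These tend to one as $t_0\to\infty$, which proves (ii). Clearly (ii) implies (iii).

Under (iii) the weak inequalities hold by Proposition \ref{nec}. The additional assumption makes them strict at $1$ and at the ends of $A$. Equality at any other order would, by Theorem \ref{rigid}, give equality at $1$.
\end{proof}

Replacing $r_i$ by $r_i^\gamma$ in Proposition \ref{nec} and Theorem \ref{main1} we obtain a statement with no exceptional cases.

\begin{cor}
For any two self-similar sources and each of the three kinds, the supremum of those $\gamma$ for which there is a $\gamma$-H\"older map of this kind equals
$$
\min_{\alpha\in A}\frac{\dim_\alpha\mu}{\dim_\alpha\nu}.
$$
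\end{cor}

\section{Exact coding and $\ell$-adic R\'enyi dimensions.}\label{exact}

In this section all weights are rational. If the $p_i$ are rational and a continuous exact map exists, then the $q_j$ are rational automatically, because the preimage of a cylinder is a finite union of cylinders.

For a prime $\ell$ let $|\cdot|_\ell$ be the $\ell$-adic absolute value, so that $|\ell^km/n|_\ell=\ell^{-k}$ when $\ell$ divides neither $m$ nor $n$. Recall that $|x+y|_\ell\leq\max(|x|_\ell,|y|_\ell)$.

\begin{definition}
For $\alpha\leq0\leq\beta$ the \emph{$\ell$-adic R\'enyi dimension} of order $(\alpha,\beta)$ is
$$
\dim^\ell_{\alpha,\beta}\mu=\frac{\tau_X\big((p_i^\alpha|p_i|_\ell^\beta)_i\big)}{1-\alpha}.
$$
We put
$$
\kappa(\mu,\nu)=\min\Big\{\min_{\alpha\in[-\infty,\infty]}\frac{\dim_\alpha\mu}{\dim_\alpha\nu},\ \inf_{\ell,\ \alpha\leq0\leq\beta}\frac{\dim^\ell_{\alpha,\beta}\mu}{\dim^\ell_{\alpha,\beta}\nu}\Big\}.
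$$
The weights $(p_i)$ are \emph{regular} if for every prime $\ell$ at least two letters satisfy $|p_i|_\ell\geq1$.
\end{definition}

One such letter always exists, since $\sum_ip_i=1$. In particular all $\ell$-adic dimensions are positive. Regularity says that no prime divides the numerators, in lowest terms, of all but one of the weights.

\begin{observation}\label{ultra}
If $x$ is a sum of positive rationals $x_1,\ldots,x_k$ and $\alpha\leq0\leq\beta$, then $x^\alpha|x|_\ell^\beta\leq\sum_ix_i^\alpha|x_i|_\ell^\beta$.
\end{observation}

Indeed, the term with the largest $|x_i|_\ell$ is already at least $x^\alpha|x|_\ell^\beta$. Thus, for every prime, each output word needs an input word which is no heavier and is $\ell$-adically no smaller. We first show that $\kappa>1$ provides a large surplus of such words. We keep the notation of Section \ref{constr}.

\begin{prop}\label{donor}
Let $(p_i)$ be regular and $\kappa=\kappa(\mu,\nu)>1$. For small $c$ and large $t$, every class $V\subset\Y_t$ and every prime $\ell$ admit a class $U\subset\X_t$ with
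$$
\#V\leq\e\,\#U,\qquad p_U\leq\e q_V,\qquad |p_U|_\ell\geq|q_V|_\ell.
$$
\end{prop}

\begin{proof}
Let $g_\ell(\xi)=\sum_i\xi_i\log|p_i|_\ell$, and similarly for $Y$. Write $k_V=t'\eta$ with $\eta\in\Delta_Y$ and $t'=t+O(1)$. By (\ref{var}), for $\alpha\leq0\leq\beta$,
$$
\max_{\Delta_X}\,(h-\alpha g+\beta g_\ell)\geq\kappa\,(h-\alpha g+\beta g_\ell)(\eta).
$$
By scaling and continuity the same holds for every convex combination of $h$, $g$, $g_\ell$. By (\ref{minimax}) there is $\xi\in\Delta_X$ such that each of these three functions is at least as large at $t'\xi/\kappa$ as at $k_V$.

Round the coordinates of $t'\xi/\kappa$ up where $|p_i|_\ell\geq1$, and down elsewhere. This does not decrease $g_\ell$, and it changes $h$ and $g$ by $O(\log t)$. A word $u$ with the resulting letter counts has $\log(1/r_u)=t/\kappa+O(1)$.

By regularity there are two letters with $|p_i|_\ell\geq1$. Append them to $u$ alternately until the word belongs to $\X_t$. The count vector of the appended part has $g_\ell\geq0$ and $h,g\geq c_1t$, with $c_1>0$ independent of $V$ and $\ell$. Since $h$ is superadditive, the class of the whole word has the required properties for $c<c_1$.
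\end{proof}

Random rounding cannot give exact sums, so we round in a lattice instead. Two classes of $\X_t$ are called \emph{adjacent} if their count vectors are within $3C$ of each other. For a real vector $F$ indexed by classes we write $p(F)=\sum_UF(U)p_U$.

\begin{prop}\label{lattice}
There is $K\geq1$, independent of $t$, with the following property. Let $\Omega$ be a nonempty connected set of classes and let $x$ be a rational number with $|x|_\ell\leq\max_{U\in\Omega}|p_U|_\ell$ for all primes $\ell$. Then for every $F\in\R^\Omega$ with $p(F)=x$ there is $G\in\Z^\Omega$ with $p(G)=x$ and $\|F-G\|_\infty\leq K$.
\end{prop}

\begin{proof}
After clearing denominators, the assumption says that $x$ is divisible by the greatest common divisor of the $p_U$. So $p(G_0)=x$ for some $G_0\in\Z^\Omega$.

For adjacent $U$, $U'$ the quotient $p_U/p_{U'}$ belongs to a fixed finite set of rationals. Hence there is a bounded integer vector $z$ with support $\{U,U'\}$ and $p(z)=0$. Take these vectors $z_e$ for the edges $e$ of a spanning tree of $\Omega$. Removing leaves one by one shows that they are linearly independent. There are $\#\Omega-1$ of them, so they form a basis of the kernel of $p$ in $\R^\Omega$.

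Write $F-G_0=\sum_e\lambda_ez_e$ and put $G=G_0+\sum_e\lfloor\lambda_e\rfloor z_e$. Every class has a bounded number of neighbours, so $F-G$ is bounded.
\end{proof}

The vector $G$ may have negative entries, and the errors of exponentially many roundings may add up. The next proof removes the first difficulty by a small advance to every output word, and the second by passing the error from one word to the next.

\begin{prop}\label{exactblock}
Let $(p_i)$ be regular and $\kappa(\mu,\nu)>1$. For all large $t$ there is $\varphi:\X_t\to\Y_t$ with $\mu(\varphi^{-1}v)=q_v$ for every $v\in\Y_t$.
\end{prop}

\begin{proof}
Take $c$ small enough for Propositions \ref{transport} and \ref{donor}, and put $E=\e^{-1/3}$. For large $t$ this exceeds any fixed power of $t$. Let $v_0$ be a word of largest weight in $\Y_t$. Proposition \ref{transport} with unperturbed masses shows that $p_U\leq\e q_{v_0}$ for every $U$.

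\medskip
\emph{Step 1: the classes available to a word.} Number the words of each class $V$ by ranks $\rho(v)=1,\ldots,\#V$. For $k=1,2$ let
$$
\Omega_v^k=\{U:\ \#U\geq E^k\rho(v),\ \ p_U\leq E^{-k}q_v\}.
$$
The set $\Omega_v^2$ contains the classes given by Proposition \ref{donor} for all primes.

Any $U,U'\in\Omega^2_v$ are joined by a path in $\Omega_v^1$. To see this, take points of $t\Delta_X$ within $C$ of $k_U$ and $k_{U'}$. Move along the segment between them in steps of length at most one, and choose a nearby class $U''$ at each step. Since $h$ is concave and $g$ is linear, Observation \ref{types} gives
$$
\#U''\geq t^{-O(1)}\min(\#U,\#U'),\qquad p_{U''}=O(\max(p_U,p_{U'})).
$$
So $U''\in\Omega_v^1$.

Let $\Omega_v$ be the connected component of $\Omega^1_v$ which contains $\Omega_v^2$. Proposition \ref{lattice} applies to $\Omega_v$ and $x=q_v$. Within a class $V$, the sets $\Omega_v$ grow as the rank decreases.

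\medskip
\emph{Step 2: a weighted code.} We construct real vectors $F_v$, $v\neq v_0$, such that
\begin{enumerate}
\item[(F1)] $p(F_v)=q_v$,
\item[(F2)] $F_v\geq2K$ on $\Omega_v$ and $F_v=0$ outside $\Omega_v$,
\item[(F3)] $\sum_{v\neq v_0}F_v(U)\leq\#U-E/2$ whenever $\#U\geq E$.
\end{enumerate}
Here $F_v(U)$ is the number of words of $U$ given to $v$, and for now it may be fractional.

First give to each $v\neq v_0$ an advance of $2K$ words from every $U\in\Omega_v$. A class $U$ belongs to at most $P\,\#U/E$ of the sets $\Omega_v$, so it loses at most a quarter of its words. The word $v$ receives mass at most $2KPq_v/E\leq q_v/2$.

Next give to $v_0$ a reserve of $E^2$ words from every class, or all that remain if there are fewer. Their mass is at most $PE^2\e q_{v_0}\leq q_{v_0}/2$. The reserve guarantees (F3).

The remaining supplies and demands satisfy the assumptions of Proposition \ref{transport}: a class with $\#U\geq1/\e=E^3$ keeps at least half of its words. Let $\pi$ be the resulting matrix. Note that $\pi(U,V)>0$ implies $\#U>E^2$.

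In each class $V$ we now meet the remaining demands of the words in order of increasing rank. We use the masses $\pi(U,V)$ in order of increasing $\#U$. Let $F_v$ record what $v$ has received, including its advance. Then (F1) holds.

Suppose that $v\in V$ receives a positive amount from $U$ at this stage. Each of the $\rho(v)-1$ earlier words has received at least $q_V/2$ from admissible classes with at most $\#U$ words. Every such class has mass at most $\e q_V\,\#U$. Hence $\rho(v)-1\leq2P\e\,\#U$, and so
$$
\rho(v)\leq\max(1,\,4P\e\,\#U)\leq\#U/E^2.
$$
Together with admissibility this gives $U\in\Omega_v^2$, which proves (F2).

\medskip
\emph{Step 3: rounding.} We treat each class $V$ separately and go through its words $v\neq v_0$ in order of decreasing rank. We carry an error vector $R$, initially zero, with $p(R)=0$ and $\|R\|_\infty\leq K$. At the word $v$ we apply Proposition \ref{lattice} to $F_v+R$. This gives $G_v\in\Z^{\Omega_v}$ with $p(G_v)=q_v$, and we replace $R$ by $F_v+R-G_v$. The procedure is well defined, since the sets $\Omega_v$ grow and so always contain the support of $R$.

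We have $\|G_v-F_v\|_\infty\leq2K$, so $G_v\geq0$ by (F2). The differences $F_v-G_v$ over one class add up to the final value of $R$. By (F3), if $\#U\geq E$, then
$$
\sum_{v\neq v_0}G_v(U)\leq\#U-E/2+PK\leq\#U.
$$
If $\#U<E$, this sum is zero. We can therefore give $G_v(U)$ words of $U$ to each $v\neq v_0$ without using any word twice. All remaining words go to $v_0$. Their mass is $1-\sum_{v\neq v_0}q_v=q_{v_0}$.
\end{proof}

We arrive at the main theorem of the paper.

\begin{theo}\label{main2}
Let $\mu$, $\nu$ be self-similar sources with rational weights, and let the weights of $\mu$ be regular. A $\gamma$-H\"older map $f$ with $f\mu=\nu$ exists if $0<\gamma<\kappa(\mu,\nu)$, and does not exist if $\gamma>\kappa(\mu,\nu)$. In particular, an exact Lipschitz map exists if $\kappa(\mu,\nu)>1$, and only if $\kappa(\mu,\nu)\geq1$.
\end{theo}

\begin{proof}
Replacing $r_i$ by $r_i^\gamma$, we may assume that $\gamma=1$.

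Let $f$ be exact, with Lipschitz constant $e^L$. Observation \ref{ultra}, applied to each preimage, gives
$$
\sum_{v\in\Y_t}q_v^\alpha|q_v|_\ell^\beta\leq\sum_{u\in\X_{t+L}}p_u^\alpha|p_u|_\ell^\beta.
$$
By (\ref{sum}) we get $\dim^\ell_{\alpha,\beta}\nu\leq\dim^\ell_{\alpha,\beta}\mu$. Together with Proposition \ref{nec} this shows that $\kappa(\mu,\nu)\geq1$.

Conversely, let $1<\theta<\kappa(\mu,\nu)$. Proposition \ref{exactblock}, applied with the ratios $s_j^{1/\theta}$, gives exact codes $\X_t\to\Y_{\theta t}$ for all large $t$. Proposition \ref{join} turns them into a Lipschitz map with $f\mu=\nu$.
\end{proof}

Let us specialise to memoryless sources. Let $p$, $q$ be positive rational probability vectors, each with at least two entries. When all ratios are $1/e$, the dimension $\dim_\alpha$ is the R\'enyi entropy $H_\alpha$, and $\kappa(\mu,\nu)$ becomes
$$
\kappa(p,q)=\min\Big\{\min_{\alpha\in[-\infty,\infty]}\frac{H_\alpha(p)}{H_\alpha(q)},\ \inf_{\ell,\ \alpha\leq0\leq\beta}\frac{\log\sum_ip_i^\alpha|p_i|_\ell^\beta}{\log\sum_jq_j^\alpha|q_j|_\ell^\beta}\Big\}.
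$$
A rate $\gamma\geq0$ is \emph{achievable} if, for all large $n$, some function of $n$ independent samples from $p$ has exactly the law of $\lceil\gamma n\rceil$ independent samples from $q$.

\begin{cor}\label{dice}
If $p$ is regular, the supremum of achievable rates is $\kappa(p,q)$. If the function may also use $o(n)$ independent fair bits, the supremum is $\kappa(p,q)$ for all rational $p$ and $q$ as above.
\end{cor}

\begin{proof}
Each quantity whose ratio appears in $\kappa(p,q)$ is additive for product distributions. It does not increase under a deterministic map, by Observation \ref{ultra} and the monotonicity of R\'enyi entropies. This gives the upper bound in both statements.

Let $0<\gamma<\kappa(p,q)$. For regular $p$ apply Proposition \ref{exactblock} with $r_i=1/e$, $s_j=e^{-1/\gamma}$ and $t=n$.

For general $p$ let $p'$ be the joint law of $k$ samples from $p$ and one fair bit. It is regular, since a letter with $|p_i|_\ell\geq1$ produces two letters of weight $p_i^k/2$. Moreover $\kappa(p',q)\geq k\,\kappa(p,q)$. By the first statement, the rate $\gamma$ is reached for large $n$ with at most $n/k$ fair bits. We let $k$ tend to infinity slowly with $n$.
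\end{proof}

The first example shows that finite nonzero values of $\beta$ are really needed.

\begin{example}
Let $p=(\frac3{20},\frac14,\frac15,\frac15,\frac15)$ and $q=(\frac12,\frac12)$. The weights $p$ are regular, and the smallest real ratio is $H_\infty(p)/\log2=2$. For odd $\ell$ at least four letters have $|p_i|_\ell\geq1$, and all $p_i\leq1/4$. So these $\ell$-adic ratios are at least $2$. For $\ell=2$ the ratio is at least
$$
\frac{-2\alpha+\log_2(2\cdot4^\beta+3)}{-\alpha+1+\beta},
$$
with equality at $\alpha=0$. Hence the optimal number of exactly fair bits per roll of this die is
$$
\min_{\beta\geq0}\frac{\log_2(2\cdot4^\beta+3)}{1+\beta}\approx1.699,
$$
with the minimum near $\beta=1.54$. If an exponentially small relative error is allowed, Proposition \ref{block} gives every rate below $2$.
\end{example}

The second example shows that regularity cannot be omitted from Theorem \ref{main2}, or from the first part of Corollary \ref{dice}.

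\begin{example}
Let $p=(\frac14,\frac34)$ and $q=(\frac58,\frac38)$, with all ratios equal to $1/e$. Merging the atoms of $p\otimes p=\frac1{16}(1,9,3,3)$ in pairs gives $q$. Hence $2H_\alpha(p)>H_\alpha(q)$ on $[0,\infty]$. For $x\geq0$ and $z\in[0,1]$ we have
$$
4^x+z(4/3)^x\geq(8/5)^x+z(8/3)^x,
$$
as one checks at $z=0$ and $z=1$. So the $\ell$-adic ratios are at least $1$ for odd $\ell$ and at least $2/3$ for $\ell=2$. The case $\beta=0$ covers the negative real orders. Thus $\kappa(p,q)>1/2$.

Suppose that $m$ samples from $q$ are a function of $n$ samples from $p$, and consider the weights modulo $9$. One input word has weight prime to $3$, exactly $n$ input words have weight congruent to $3$, and all others have weight congruent to $0$. There are $m$ output words with weight congruent to $6$, and each needs at least two of those $n$ words. Hence $m\leq n/2$. Neither the exact rate nor the H\"older exponent of an exact map can exceed $1/2$.
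\end{example}

\begin{thebibliography}{99}

\bibitem{AN} G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 2009.

\bibitem{BK} R. Balka and T. Keleti. Lipschitz images and dimensions. arXiv:2308.02639.

\bibitem{CM} R. Cawley and R. D. Mauldin. Multifractal decompositions of Moran fractals. \emph{Adv. Math.} 92, 1992.

\bibitem{CP} D. Cooper and T. Pignataro. On the shape of Cantor sets. \emph{J. Differential Geom.} 28, 1988.

\bibitem{CK} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems.} Second edition, Cambridge University Press, 2011.

\bibitem{DMY} R. Dougherty, R. D. Mauldin and A. Yingst. On homeomorphic Bernoulli measures on the Cantor space. \emph{Trans. Amer. Math. Soc.} 359, 2007.

\bibitem{FM} K. J. Falconer and D. T. Marsh. On the Lipschitz equivalence of Cantor sets. \emph{Mathematika} 39, 1992.

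\bibitem{Fe} D. Feldman, R. Impagliazzo, M. Naor, N. Nisan, S. Rudich and A. Shamir. On dice and coins: models of computation for random generation. \emph{Inform. and Comput.} 104, 1993.

\bibitem{Fr} T. Fritz. Resource convertibility and ordered commutative monoids. \emph{Math. Structures Comput. Sci.} 27, 2017.

\bibitem{Ga} A. G\'asp\'ar. Lipschitz surjections between self-similar sets. arXiv:2608.16471.

\bibitem{Je} A. K. Jensen. Asymptotic majorization of finite probability distributions. \emph{IEEE Trans. Inform. Theory} 65, 2019.

\bibitem{Re} A. R\'enyi. On the dimension and entropy of probability distributions. \emph{Acta Math. Acad. Sci. Hungar.} 10, 1959.

\bibitem{RX} H.-J. Ruan and J.-C. Xiao. From Lipschitz embedding to Lipschitz equivalence between dust-like self-similar sets. arXiv:2508.07670.

\bibitem{ST} M. \'Smieja and J. Tabor. Weighted approach to R\'enyi entropy. arXiv preprint, April 2012.

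\bibitem{WV} Y. Wu and S. Verd\'u. R\'enyi information dimension: fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{YT} L. Yu and V. Y. F. Tan. Simulation of random variables under R\'enyi divergence measures of all orders. \emph{IEEE Trans. Inform. Theory} 65, 2019.

\end{thebibliography}

\end{document}
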